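# Regret-Optimal Model-Free Learning in Discounted Markov Games with an Unobserved Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that shares its environment with others often cannot see what they do. We study this problem in tabular discounted Markov games, along a single trajectory and against an arbitrary adaptive opponent whose actions are hidden. With $S$ states, $A$ learner actions and discount factor $\gamma$, we give a model-free algorithm whose regret against the minimax value is $\widetilde O(\sqrt{SAT}/(1-\gamma)^2)$ for every sample size $T$. It uses $O(SA)$ memory, and nothing depends on the number of opponent actions. We prove a matching lower bound, up to logarithmic factors, when the effective horizon $1/(1-\gamma)$ lies between a multiple of $\log S$ and $S$. The lower bound holds even if the opponent's actions are revealed. In this range, an opponent raises the minimax regret by a factor of about $(1-\gamma)^{-1/2}$ over Markov decision processes. The algorithm turns the adaptive switching rule of Ji and Li (2023) into a sequential test that also selects the actions.

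## 1 Introduction

In many applications of reinforcement learning (RL), rewards and transitions depend on other agents. These agents may adapt to the learner, and their actions are usually private. A natural goal is then to earn the minimax value, which is the most that a player who knew the game could guarantee. One would like to reach it with few samples and little memory, however many options the other agents have.

Throughout, $S$ is the number of states, $A$ the number of learner actions, $T$ the number of steps, and $H:=1/(1-\gamma)$ the effective horizon.

### 1.1 Learning against an Unobserved Opponent

Tian et al. (2021) asked whether sublinear regret is possible when the opponent's actions are hidden, and whether it can be independent of the number of those actions. For episodic games they showed that V-learning achieves both, with regret of order $K^{2/3}$ over $K$ episodes. Appel and Kosoy (2025) obtained $\sqrt K$ regret, by a computationally inefficient method, for an opponent that moves second. Liu et al. (2026a) obtained $\sqrt K$ regret for opponents of moderate non-stationarity, and Liu et al. (2026b) obtained it for arbitrary opponents.

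All of these results use resets. The two worst-case $\sqrt K$ bounds also grow at least linearly in $S$, whereas regret in Markov decision processes (MDPs) grows as $\sqrt S$.

### 1.2 The Role of the Horizon in Discounted Problems

In discounted MDPs without resets, the minimax regret is of order $\sqrt{SAH^3T}$ for large $T$. He et al. (2021) attain it with an estimated model, and Ji and Li (2023) attain it with variance-reduced Q-learning. Both methods pool all past transitions from each state-action pair. An adaptive opponent makes such pooling invalid, because old transitions may come from behavior it has since abandoned. The earlier method of Liu and Su (2020) relies on recent samples and has regret $\widetilde O(\sqrt{SAH^5T})$ in MDPs.

We know of no previous minimax analysis of regret in discounted games with an arbitrary unobserved opponent.

| Work | Setting | Regret |
|---|---|---|
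| Tian et al. (2021) | episodic game | $H_{\rm ep}^2(SA)^{1/3}K^{2/3}$ |
| Appel and Kosoy (2025) | episodic game, opponent moves second | $H_{\rm ep}\sqrt{S^3AK}$ |
| Liu et al. (2026b) | episodic game | $H_{\rm ep}^{3/2}S\sqrt{AK}$ |
| Liu and Su (2020) | discounted MDP | $\sqrt{SAH^5T}$ |
| He et al. (2021); Ji and Li (2023) | discounted MDP, large $T$ | $\sqrt{SAH^3T}$ |
| **Theorem 1** | discounted game, every $T$ | $\sqrt{SAH^4T}$ |
| **Theorem 2** (lower bound) | discounted game, $\log S\lesssim H\le S$ | $\min\{HT,\sqrt{SAH^4T}\}$ |

*Table 1. Regret bounds without logarithmic factors. $H_{\rm ep}$ is the episode length. The episodic rows follow the conventions of their sources and use a different regret, so they serve only as context.*

### 1.3 Summary of Contributions

We address the following question.

> *What is the minimax regret of a discounted Markov game with an unobserved opponent, and can an efficient model-free algorithm attain it?*

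**Theorem (informal).** *Suppose that $\log S\lesssim H\le S$ and $T\gtrsim H$. The minimax regret is*
$$\widetilde\Theta\left(\min\left\{\frac{T}{1-\gamma},\ \frac{\sqrt{SAT}}{(1-\gamma)^2}\right\}\right),$$
*whether or not the opponent's actions are observed. It is attained with $O(SA)$ memory and $O(A)$ time per step.*

The upper bound holds for all parameter values. When $S<H$, our bounds differ by a factor $\widetilde O(\sqrt{H/S})$, which we do not close.

### 1.4 Related work

**Adaptive switching.** Our starting point is the algorithm of Ji and Li (2023). It switches policy when an accumulated discrepancy crosses a fixed threshold. Their analysis bounds the number of switches by the square root of the cumulative overestimation. Lemma 3 below is a version of that argument. Keeping the overestimation as a negative term in the regret also appears in analyses of discounted Q-learning (Wei et al., 2020; Liu and Su, 2020). A related overestimation term appears in Liu et al. (2026a).

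**Learning in Markov games.** Brafman and Tennenholtz (2002), Wei et al. (2017) and Xie et al. (2020) treat arbitrary opponents whose actions are observed. Sayin et al. (2021) and Cai et al. (2023) study discounted games with private actions. Their focus is convergence in self-play or against stationary opponents.

**Betting and exploration.** Our test is a nonnegative supermartingale, as in testing by betting (Ville, 1939; Waudby-Smith and Ramdas, 2024). Appel and Kosoy (2025) use bettors for robust estimation. Sampling an action in inverse proportion to a measure of its shortfall goes back to Abe and Long (1999) and Bubeck et al. (2013). Our treatment of squared Bellman errors is a pathwise form of the usual total variance argument (Lattimore and Hutter, 2012; Zhang et al., 2021).

**Lower bounds.** We build on the tree instance of Jaksch et al. (2010) and the averaging argument of Auer et al. (2002). To fit many hard problems into one game, we use path copying from persistent data structures (Sarnak and Tarjan, 1986).

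## 2 Problem Formulation

### 2.1 Discounted Markov Games

A game has state space $\mathcal S=[S]$, learner actions $\mathcal A=[A]$, a finite set $\mathcal B$ of opponent actions, and a discount factor $\gamma\in(0,1)$. Each triple $(s,a,b)$ specifies a joint law for the reward $r\in[0,1]$ and the next state $s'$. We write $\mathbb E_{s,a,b}$ for expectation under this law.

By Shapley (1953), there is a unique $V^\star\in[0,H]^S$ satisfying
$$V^\star(s)=\max_{\mu\in\Delta(\mathcal A)}\ \min_{b\in\mathcal B}\ \sum_a\mu(a)\,\mathbb E_{s,a,b}\big[r+\gamma V^\star(s')\big].\tag{1}$$
This is the minimax value. Fix a maximizer $\mu^\star(\cdot\mid s)$ for each $s$.

### 2.2 Online Learning with an Unobserved Opponent

Play starts from an arbitrary state and is never reset. At step $t$, the learner forms a distribution $\pi_t$ on $\mathcal A$. The opponent chooses $b_t$, knowing the game, the entire past and $\pi_t$. Then $a_t\sim\pi_t$ is drawn, and the learner observes $(r_t,s_{t+1})$. The learner knows $S$, $A$, $\gamma$ and $T$. It is told neither $\mathcal B$ nor $b_t$.

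Several opponents can be merged into one. An opponent that reacts to $a_t$ is covered by taking its actions to be maps from $\mathcal A$ to replies.

### 2.3 Problem: Regret Minimization

We use the regret of Liu and Su (2020), scaled to units of value, with the minimax value as the benchmark:
$$\mathrm{Regret}(T):=\sum_{t=1}^T\Big(V^\star(s_t)-\frac{r_t}{1-\gamma}\Big).\tag{2}$$

**Remark 1.** One may instead compare $V^\star(s_t)$ with the learner's expected discounted return from step $t$, as He et al. (2021) do. Appendix A shows that our rates hold for that metric too. In either metric, gains against a weak opponent can offset losses at other times, as they can in the episodic regret of Tian et al. (2021).

**Notation.** Inequalities between vectors hold entrywise. Logarithms are natural unless a base is shown.

## 3 Algorithm

### 3.1 Review: V-learning

V-learning (Bai et al., 2020) keeps an optimistic estimate $V$ of $V^\star$. At each state it runs an adversarial bandit algorithm on the payoffs $r+\gamma V(s')$. Its usual bonus scales with the range of these payoffs, which is $H$. To reach the optimal rate, we want errors that scale with the realized Bellman errors
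$$x_t:=V(s_t)-r_t-\gamma V(s_{t+1}),$$
whose mean square will turn out to be about $H$ rather than $H^2$.

### 3.2 Review: Adaptive switching

Ji and Li (2023) give each state-action pair a tracker. At every visit, the tracker adds the difference between a frozen estimate and a current one. A switch occurs when the tracker crosses a fixed threshold.

As a result, the length of a phase times the ensuing decrease of the estimate is bounded below. Many switches therefore require many small decreases, and so many long phases spent above the true value.

### 3.3 Trackers as bets

We apply this rule to $V$ itself. The value $V(s)$ stays frozen while trackers $\theta(s,a)$ accumulate evidence that it is too high.

**Algorithm 1 (V-LazyBet).** Given $\delta\in(0,1)$, set
$$\iota=\log\frac{8AT^2}{\delta^2},\qquad \eta=\min\left\{\frac1{8H},\ \sqrt{\frac{SA\iota^3}{T}}\right\}.$$
Initialize $V(s)=H$, $n(s)=0$ and $\theta(s,a)=0$ for all $s,a$. For $t=1,\dots,T$:

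1. Draw $a_t$ from $\pi_t(a)\propto e^{-\theta(s_t,a)}$, and observe $r_t$ and $s_{t+1}$.
2. Set $n(s_t)\leftarrow n(s_t)+1$ and $x_t\leftarrow V(s_t)-r_t-\gamma V(s_{t+1})$.
3. Update the tracker:
$$\theta(s_t,a_t)\leftarrow\theta(s_t,a_t)+\log\frac{1+\eta x_t}{1+A/n(s_t)}.$$
4. If $\theta(s_t,a_t)>\iota$, perform a *switch*. Set
$$V(s_t)\leftarrow\max\left\{0,\ V(s_t)-\frac{A}{\eta\,n(s_t)}\right\},$$
and then reset $n(s_t)$ and all of $\theta(s_t,\cdot)$ to zero.

One can view $e^{\theta(s,a)}$ as the wealth of a gambler. The gambler bets that action $a$ falls short of $V(s)$ by more than $A/(\eta n(s))$. Since the minimax strategy may be mixed, the opponent may be able to make any single gambler rich.

The sampling rule handles this difficulty. The product $\pi_t(a)e^{\theta(s,a)}$ is the same for all $a$, so all gamblers have the same expected stake. Their $\mu^\star$-weighted wealth therefore cannot drift upward unless the proposed decrease of $V(s)$ is safe. The learner does not need to know $\mu^\star$, and it never forms an importance-weighted estimate.

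## 4 Main Results

Let $V_t$ denote the estimate at the start of step $t$.

**Theorem 1.** *For every game, every opponent, every $T\ge1$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Algorithm 1 satisfies $V_t\ge V^\star$ for all $t$, and*
$$\mathrm{Regret}(T)+\frac12\sum_{t=1}^T\big(V_t(s_t)-V^\star(s_t)\big)\le\frac{22\sqrt{SAT\iota^3}}{(1-\gamma)^2}.\tag{3}$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $S,A\ge2$, $\min\{S,H\}\ge128\log_2S$ and $T\ge4H$. For every learner, there are a game, an initial state and an opponent such that*
$$\mathbb E[\mathrm{Regret}(T)]\ge c\,\min\left\{HT,\ \sqrt{\frac{SAH^3T\min\{S,H\}}{\log S}}\right\}.$$
*This remains true if the learner observes the opponent's actions.*

The proofs are in Appendices C–G. We first describe some consequences.

**Optimal regret with no burn-in.** The regret never exceeds $HT$. Hence Theorem 1 with $\delta=1/T$ matches Theorem 2 up to logarithms whenever $S\ge H$. In this range, average regret $\epsilon$ is reached after $\widetilde O(SAH^4/\epsilon^2)$ steps, and the exponent 4 cannot be lowered to the exponent 3 of MDPs.

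**Space and computation.** The algorithm stores $SA+2S$ numbers and uses $O(A)$ operations per step. It solves no matrix games.

**Restricted opponents.** The algorithm does not depend on $\mathcal B$, so Theorem 1 applies to any fixed game that describes the interaction. Suppose the opponent commits in advance to Markov strategies $\nu_1,\dots,\nu_T$. We may treat these strategies as its actions. The benchmark then becomes the discounted form of the empirical Nash value of Liu et al. (2026a). For a stationary opponent, it is the best-response value.

**Self-play.** Suppose the opponent also runs Algorithm 1, with rewards $1-r_t$ and estimates $V'_t$. By the minimax theorem its value is $H-V^\star$, so the two regrets sum to zero. Put $\underline V_t=H-V_t'$ and add the two instances of (3). With probability at least $1-2\delta$,
$$\underline V_t\le V^\star\le V_t\ \text{ for all }t,\qquad \sum_{t=1}^T(V_t-\underline V_t)(s_t)\le\widetilde O\big(H^2\sqrt{S(A+|\mathcal B|)T}\big).$$
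The players thus locate the value along their trajectory without communication or any reachability assumption.

## 5 Analysis Overview

### 5.1 Additional notation

Let $n_t$ be the value of $n(s_t)$ after line 2 of step $t$. The switches at a state divide its visits into nonempty *phases*. A phase is *complete* if its last step is a switch. Let $J$ be the total number of switches, so there are at most $J+S$ phases. Define the cumulative overestimation
$$X:=\sum_{t=1}^T\big(V_t(s_t)-V^\star(s_t)\big).$$

By construction, $V_t\in[0,H]^S$ is non-increasing in $t$, and $V_t(s_t)$ is constant on each phase. In particular $|x_t|\le H$ and $|\eta x_t|\le1/8$.

### 5.2 Proof overview for Theorem 1

The first lemma says that every switch is justified. It is the only probabilistic step, and it is proved in Appendix D.

**Lemma 1.** *With probability at least $1-\delta$, we have $V_t\ge V^\star$ for all $t\le T+1$, and every step $t$ with a switch satisfies*
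$$V_t(s_t)-V^\star(s_t)>\frac{A}{\eta n_t}.$$

The second lemma charges a fixed price for each phase. It is proved in Appendix E.

**Lemma 2.** *On every trajectory,*
$$\sum_{t=1}^Tx_t\le\frac{4A\iota}{\eta}(J+S)+12\eta HT+\frac{SH}2.$$

An opponent can force many switches by strengthening its play gradually. The third lemma, proved in Appendix F, shows that doing so makes $X$ large.

**Lemma 3.** *On the event of Lemma 1, $J\le\sqrt{\eta S\iota X/A}$.*

Up to a telescoping term, the regret equals $H\sum_tx_t-X$. The cost of the switches grows as $\sqrt X$, so the term $-X$ absorbs it.

### 5.3 Proof overview for Theorem 2

The opponent presents about $\min\{S,H\}/\log S$ bandit problems in succession. Each has $\Omega(SA)$ arms, and they share almost all of their states.

An arm that is special in a later problem behaves like an ordinary arm in the earlier ones. This is consistent with (1) because the earlier problems have slightly higher values. The learner must therefore restart its search each time. The differences in value stay below the learner's loss for about $H/\log S$ problems.

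## 6 Discussion

We have determined the minimax regret of discounted Markov games with an unobserved opponent, up to logarithms, when $\log S\lesssim H\le S$. The switching rule of Ji and Li (2023) was designed to stabilize a policy. Here it limits the damage that an opponent can do by changing its behavior.

Two questions are not resolved here. The first is whether an efficient algorithm can match Theorem 2 when $S\ll H$. The second is whether one algorithm can keep the guarantee of Theorem 1 while attaining the MDP rate against stationary opponents.

Our analysis uses the fact that (2) evaluates the benchmark at every visited state. It does not give a $\sqrt{SK}$ bound for episodic regret, which evaluates the benchmark only at initial states.

## Appendix A. Relation between Regret Metrics

Let $\mathcal F_t$ be the $\sigma$-field generated by everything that precedes the draw of $a_t$, including $b_t$. Continue play arbitrarily after step $T$, and define
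$$G_t=\mathbb E\Big[\sum_{i\ge0}\gamma^ir_{t+i}\ \Big|\ \mathcal F_t\Big],\qquad \mathrm{Regret}_{\rm val}(T)=\sum_{t=1}^T\big(V^\star(s_t)-G_t\big).$$
The variables $\xi_t=r_t+\gamma G_{t+1}-G_t$ are martingale differences with $|\xi_t|\le H$. Summing them gives
$$\mathrm{Regret}_{\rm val}(T)-\mathrm{Regret}(T)=H\sum_{t=1}^T\xi_t-\gamma H(G_{T+1}-G_1).$$

By the Azuma–Hoeffding inequality, the two metrics differ by at most $H^2(1+\sqrt{2T\log(2/\delta)})$ with probability at least $1-\delta$. Their expectations differ by at most $H^2$. So, with different constants, Theorem 1 carries over to $\mathrm{Regret}_{\rm val}$. Theorem 2 carries over once $T/H$ exceeds an absolute constant.

## Appendix B. Supporting Lemmas

**Lemma 4 (Ville, 1939).** *If $(Y_t)$ is a nonnegative supermartingale with initial value 1, then $\mathbb P(\sup_tY_t\ge y)\le1/y$ for every $y>0$.*

**Lemma 5.** *For $k\in\{1,2\}$, Algorithm 1 satisfies*
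$$\sum_{t=1}^T\big(V_t(s_{t+1})^k-V_t(s_t)^k\big)\le SH^k.$$

*Proof.* The sum equals
$$\sum_{t=1}^T\big(V_t(s_{t+1})^k-V_{t+1}(s_{t+1})^k\big)+V_{T+1}(s_{T+1})^k-H^k.$$
By monotonicity, each state contributes at most $H^k$ to the first sum. The remaining difference is nonpositive. ∎

**Lemma 6.** *Let $u\in\mathbb R^S$. Suppose that each state $s$ has an action $a$ with $u(s)\le\mathbb E_{s,a,b}[r+\gamma u(s')]$ for all $b$. Then $u\le V^\star$.*

*Proof.* The operator $\mathcal T$ on the right side of (1) is a monotone $\gamma$-contraction. The hypothesis gives $u\le\mathcal Tu$. Hence $u\le\mathcal T^ku$ for all $k$, and $\mathcal T^ku\to V^\star$. ∎

## Appendix C. Proof of Theorem 1

Work on the event of Lemma 1, so that $X\ge0$. By definition,
$$\mathrm{Regret}(T)+X=H\sum_{t=1}^T\big((1-\gamma)V_t(s_t)-r_t\big).\tag{4}$$
If $\sqrt{SA\iota^3/T}>1/(8H)$, the right side is at most $HT\le8H^2\sqrt{SAT\iota^3}$, and (3) follows. We may therefore assume $\eta=\sqrt{SA\iota^3/T}$.

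The definition of $x_t$ gives
$$(1-\gamma)V_t(s_t)-r_t=x_t+\gamma\big(V_t(s_{t+1})-V_t(s_t)\big).$$
Substituting into (4) and applying Lemmas 2 and 5,
$$\mathrm{Regret}(T)+X\le\frac{4HA\iota}{\eta}J+\frac{4HSA\iota}{\eta}+2SH^2+12\eta H^2T.\tag{5}$$

By Lemma 3 and the inequality $ab\le(a^2+b^2)/2$,
$$\frac{4HA\iota}{\eta}J\le4H\sqrt{\frac{SA\iota^3X}{\eta}}\le\frac X2+\frac{8H^2SA\iota^3}{\eta}.$$
Since $\iota\ge2$, $H\ge1$ and $\eta\le1$, the second and third terms of (5) are each at most $H^2SA\iota^3/\eta$. Therefore
$$\mathrm{Regret}(T)+\frac X2\le\frac{10H^2SA\iota^3}{\eta}+12\eta H^2T=22H^2\sqrt{SAT\iota^3}.\qquad∎$$

## Appendix D. Proof of Lemma 1

Let $z_t(a)$ and $z_t^+(a)$ be the values of $e^{\theta(s_t,a)}$ just before and just after line 3 of step $t$. The sampling rule gives, for every $a$,
$$\pi_t(a)z_t(a)=\omega_t,\qquad\text{where }\ \omega_t:=\Big(\sum_{a'}\frac1{z_t(a')}\Big)^{-1}\le\min_{a'}z_t(a').\tag{6}$$

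Call step $t$ *guarded* if
$$V_t\ge V^\star\qquad\text{and}\qquad V_t(s_t)-V^\star(s_t)\le\frac A{\eta n_t}.$$
This event is $\mathcal F_t$-measurable. Within a phase, $V_t$ is non-increasing, $V_t(s_t)$ is constant and $n_t$ is increasing. So the guarded steps of a phase form an initial segment of it. We will show that, with high probability, no guarded step has a switch.

**Step 1: a supermartingale for each phase.** Fix $\tau\in[T]$ and set $Y^\tau_\tau=1$. For $t\ge\tau$, define
$$Y^\tau_{t+1}=\sum_a\mu^\star(a\mid s_t)\,z_t^+(a)$$
if $t$ is a guarded step of a phase whose first step is $\tau$. Otherwise set $Y^\tau_{t+1}=Y_t^\tau$.

Consider a step $t$ of the first kind. All earlier steps of its phase are guarded, and the phase began with $z\equiv1$. Therefore
$$Y_t^\tau=\sum_a\mu^\star(a\mid s_t)\,z_t(a).\tag{7}$$

Let $\bar x_t(a)=V_t(s_t)-\mathbb E_{s_t,a,b_t}[r+\gamma V_t(s')]$. Since $V_t\ge V^\star$, equation (1) gives
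$$\sum_a\mu^\star(a\mid s_t)\,\bar x_t(a)\le V_t(s_t)-V^\star(s_t)\le\frac{A}{\eta n_t}.$$
Only the coordinate $a_t$ changes in line 3. Using (6),
$$
\begin{aligned}
\mathbb E[Y^\tau_{t+1}-Y^\tau_t\mid\mathcal F_t]
&=\sum_a\pi_t(a)\,\mu^\star(a\mid s_t)\,z_t(a)\,\frac{\eta\bar x_t(a)-A/n_t}{1+A/n_t}\\
&=\frac{\omega_t}{1+A/n_t}\Big(\eta\sum_a\mu^\star(a\mid s_t)\,\bar x_t(a)-\frac A{n_t}\Big)\le0.
\end{aligned}
$$
Thus $(Y_t^\tau)_{t\ge\tau}$ is a nonnegative supermartingale.

**Step 2: excluding guarded switches.** By Lemma 4 and a union bound over $\tau$, with probability at least $1-\delta/2$ we have $Y_t^\tau\le2T/\delta$ for all $\tau$ and $t$.

At each step, the actions with probability below $\delta/(2AT)$ have total probability at most $\delta/(2T)$. So with probability at least $1-\delta/2$, we have $\pi_t(a_t)\ge\delta/(2AT)$ for all $t$.

Assume both events hold. Let $t$ be a guarded step of a phase starting at $\tau$. Equations (6) and (7) give $\omega_t\le Y_t^\tau$. Hence
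$$z_t^+(a_t)\le2z_t(a_t)=\frac{2\omega_t}{\pi_t(a_t)}\le\frac{8AT^2}{\delta^2}=e^\iota,$$
and no switch occurs at step $t$.

**Step 3: induction.** Initially $V_1\ge V^\star$. Suppose $V_t\ge V^\star$. If step $t$ has no switch, then $V_{t+1}=V_t$. If it has a switch, then it is not guarded, so $V_t(s_t)-V^\star(s_t)>A/(\eta n_t)$. In both cases $V_{t+1}\ge V^\star$. ∎

## Appendix E. Proof of Lemma 2

Put $\Theta=2A\iota/\eta$ and $\mathcal Q=\sum_{t=1}^Tx_t^2$.

**Step 1: the error in one phase.** Let $I$ be a phase at state $s$, complete or not. Before its last update, all trackers at $s$ are at most $\iota$. That update adds at most $\log(1+\eta H)\le1/8$. Summing the trackers over actions gives
$$\sum_{t\in I}\log(1+\eta x_t)\le A\iota+\frac18+\sum_{n=1}^{|I|}\log\Big(1+\frac An\Big)\le A\iota+\frac18+A(1+\log T)\le2A\iota.$$
The last step uses $\iota\ge2+\log T$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
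$$\sum_{t\in I}x_t\le\Theta+\eta\sum_{t\in I}x_t^2.\tag{8}$$
Summing over phases,
$$\sum_tx_t\le\Theta(J+S)+\eta\mathcal Q.\tag{9}$$

The value $V_t(s_t)\in[0,H]$ is frozen on each phase. We may therefore multiply (8) by it before summing, which gives
$$\sum_tV_t(s_t)\,x_t\le H\Theta(J+S)+H\eta\mathcal Q.\tag{10}$$

**Step 2: the sum of squares.** Let $D_t=V_t(s_t)-V_t(s_{t+1})$. Then
$$|x_t-D_t|=|(1-\gamma)V_t(s_{t+1})-r_t|\le1,$$
and
$$D_t^2=V_t(s_{t+1})^2-V_t(s_t)^2+2V_t(s_t)D_t.$$
Using Lemma 5, the bound $D_t\le x_t+1$ and (10),
$$\sum_tD_t^2\le SH^2+2HT+2H\Theta(J+S)+2H\eta\mathcal Q.$$
Now $x_t^2\le2D_t^2+2$ and $4H\eta\le1/2$, so
$$\mathcal Q\le2SH^2+6HT+4H\Theta(J+S)+\mathcal Q/2.$$
Rearranging and using $\eta\le1/(8H)$ once more,
$$\eta\mathcal Q\le SH/2+12\eta HT+\Theta(J+S).$$
Substituting this into (9) proves the lemma. ∎

## Appendix F. Proof of Lemma 3

For a complete phase $I$ at state $s$, let $W_I$ be the value of $V_t(s)-V^\star(s)$ during $I$. Put $d_I=A/(\eta|I|)$. Lemma 1 gives $W_I>d_I$, so the truncation in line 4 is inactive and the switch lowers the gap by exactly $d_I$.

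Let $I_1,\dots,I_k$ be the complete phases at one state, in order. For $j<k$,
$$\frac{d_{I_j}}{W_{I_j}}=1-\frac{W_{I_{j+1}}}{W_{I_j}}\le\log\frac{W_{I_j}}{W_{I_{j+1}}}.$$
Also $W_{I_1}\le H$ and $W_{I_k}>d_{I_k}\ge H/T$. Hence
$$\sum_{j=1}^k\frac{d_{I_j}}{W_{I_j}}\le1+\log T\le\iota.$$

Apply the Cauchy–Schwarz inequality over the complete phases of all states:
$$J^2\le\Big(\sum_I\frac{d_I}{W_I}\Big)\Big(\sum_I\frac{W_I}{d_I}\Big)\le S\iota\cdot\frac\eta A\sum_I|I|\,W_I\le\frac{\eta S\iota X}{A}.$$
The last inequality holds because steps in incomplete phases contribute nonnegatively to $X$. ∎

## Appendix G. Proof of Theorem 2

**Step 1: parameters.** Let $L$ be the power of two with $S/8<L\le S/4$. Define
$$m=1+\log_2L,\qquad \beta=\gamma^m,\qquad q=1-\beta,\qquad M=\Big\lfloor\frac{\min\{S,H\}}{128m}\Big\rfloor.$$
Since $m\le\log_2S$, the assumptions give $M\ge1$. They also give $m\le H$ and $LA\ge4$. From $q=(1-\gamma)\sum_{k=0}^{m-1}\gamma^k$ we obtain
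$$Hq\le m,\qquad H\gamma q\ge m\beta,\qquad Mq\le\frac1{128}.\tag{11}$$

Next set
$$\ell=\Big\lceil\frac{8T}{HM}\Big\rceil,\qquad \varepsilon=\frac18\min\Big\{1,\sqrt{\frac{LA}{\ell}}\Big\},\qquad p_b=\frac12+2q\varepsilon(M-b)\quad\text{for }b\in[M].$$
By (11), we have $p_M\le p_b\le p_M+\varepsilon/64$ and $p_b+\varepsilon\le3/4$.

**Step 2: the games.** Draw $j_1,\dots,j_M$ independently and uniformly from $[L]\times[A]$. We construct $M$ overlapping complete binary trees, each with $L$ leaves. Leaves have height 1 and roots have height $m$.

Tree 1 is fixed. In tree $i$, the index $j_i$ selects a leaf by its position, together with an action. We call this the *special pair* $i$. Let $\rho_i$ be the root of tree $i$, and let $\Gamma_i$ be the path from $\rho_i$ to the selected leaf.

To form tree $i+1$, copy the $m$ states of $\Gamma_i$, using state names reserved in advance. Each internal copy has the same children as its original, except that the child on $\Gamma_i$ is replaced by its copy. Existing states keep their children. By induction, tree $i+1$ contains no state of $\Gamma_1,\dots,\Gamma_i$. In particular, these paths are disjoint.

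Add two states $\oplus$ and $\ominus$. This uses $2L+1+(M-1)m\le S$ states. Any remaining states are absorbing and unreachable. The reward is 1 at $\oplus$ and 0 elsewhere. Let $\mathcal B=[M]$, and define the transitions as follows.

- At an internal tree state, action 1 leads to the left child. All other actions lead to the right child.
- At $\oplus$ or $\ominus$, the state is unchanged with probability $\gamma$. Otherwise it moves to $\rho_b$, where $b$ is the opponent's action.
- At a leaf, the next state is $\rho_{b'}$, $\oplus$ or $\ominus$, with probabilities $1-q$, $qp$ and $q(1-p)$. Here $(b',p)=(i,\,p_i+\varepsilon)$ if the leaf and action form special pair $i$ and $b\ge i$. In every other case $(b',p)=(b,p_b)$, and we call the transition *ordinary*.

Play starts at $\ominus$. An *excursion* is a maximal run of steps outside $\{\oplus,\ominus\}$. During excursion $e$, and during the stay in $\{\oplus,\ominus\}$ that precedes it, the opponent plays $\min\{M,\lceil e/\ell\rceil\}$. The learner can compute this action from the states it has seen, so revealing it gives no information.

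Call the steps at which the opponent plays $i$ *block* $i$. During block $i$, the only tree states visited belong to tree $i$. Every leaf transition in that block is ordinary unless special pair $i$ is played. A leaf visit in block $i$ is a *miss* if that pair is not played.

**Step 3: a lower bound on the value.** Put $\Lambda=1/(1-\gamma^2)\ge H/2$. Define numbers $u_-$ and $w_1,\dots,w_M$ by
$$w_i=\frac{u_-+(p_i+\varepsilon)\Lambda}{1+\beta},\qquad u_-=\frac{\gamma\beta}{1+\gamma}\,w_M.$$
This linear system has a unique solution, and it is positive. The definitions imply
$$w_i=(1-q)\beta w_i+q\big(u_-+(p_i+\varepsilon)\Lambda\big),\qquad w_i-w_{i+1}=\frac{2q\varepsilon\Lambda}{1+\beta}\ge q\varepsilon\Lambda.\tag{12}$$

Set $u(\ominus)=u_-$ and $u(\oplus)=u_-+\Lambda$, and set $u=0$ on unused states. For a tree state $s$ of height $k$, set
$$u(s)=\begin{cases}\gamma^kw_i,& s\in\Gamma_i,\\ \gamma^k(w_M-q\varepsilon\Lambda),& s\notin\Gamma_1\cup\dots\cup\Gamma_M.\end{cases}$$
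In particular $u(\rho_b)=\beta w_b$. By (12), an ordinary transition under $b$ has $\mathbb E[u(s')]=w_b-q\varepsilon\Lambda$. We now check the hypothesis of Lemma 6.

- At the leaf of $\Gamma_i$, play the special action. If $b\ge i$, then $\mathbb E[u(s')]=w_i$. If $b<i$, then $\mathbb E[u(s')]=w_b-q\varepsilon\Lambda\ge w_i$ by (12).
- At any other leaf, all transitions are ordinary, so $\mathbb E[u(s')]\ge w_M-q\varepsilon\Lambda$.
- At an internal state of $\Gamma_i$, follow $\Gamma_i$. At any other internal state, either child suffices.
- For $s\in\{\oplus,\ominus\}$, the definitions give
$$u(s)=r(s)+\gamma\big(\gamma u(s)+(1-\gamma)\beta w_M\big),\tag{13}$$
and $u(\rho_b)\ge\beta w_M$ for every $b$.

Hence $V^\star\ge u$.

**Step 4: from regret to misses.** Define $v(s)=\gamma^kw_M$ at every tree state of height $k$, and $v=u$ elsewhere. Then $V^\star\ge v-q\varepsilon\Lambda$. Among reachable states, $v$ is smallest at $s_1=\ominus$.

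Let $g_t=v(s_t)-r_t-\gamma v(s_{t+1})$. Telescoping gives
$$\sum_{t=1}^T\big(v(s_t)-Hr_t\big)=H\sum_{t=1}^Tg_t+\gamma H\big(v(s_{T+1})-v(s_1)\big)\ge H\sum_{t=1}^Tg_t.$$

Given the past and the current actions, $g_t$ has mean zero at internal states. By (13), the same is true at $\oplus$ and $\ominus$. At a leaf with parameter $p$, equation (12) shows that its mean is
$$\gamma q\Lambda(p_M+\varepsilon-p)\ge\gamma q\Lambda\varepsilon\Big(\mathbf 1\{\text{miss}\}-\frac1{64}\Big).$$

Let $N$ be the number of leaf visits in the first $T$ steps, and let $N_{\rm miss}$ be the number of misses among them. Each leaf visit ends a descent of $m$ steps, so $N\le T/m$. Therefore
$$\mathbb E[\mathrm{Regret}(T)]\ge H\gamma q\Lambda\varepsilon\Big(\mathbb E[N_{\rm miss}]-\frac T{64m}\Big)-Tq\varepsilon\Lambda.\tag{14}$$
Here and below, expectations include the draw of $j_1,\dots,j_M$.

**Step 5: counting leaf visits.** Let $c_t$ be the height of $s_t$, with $c_t=0$ at $\oplus$ and $\ominus$. The transitions of this *clock* depend on neither the actions nor the special pairs. We may therefore draw the whole clock in advance, independently of the special pairs and of the learner's randomness. The only remaining randomness in the transitions is one coin at the end of each excursion, which chooses between $\oplus$ and $\ominus$.

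Let $N_0=\#\{t\le T:c_t=0\}$. Among the first $T$ transitions, the expected number that start an excursion is $\mathbb E[N_0]/H$. The expected number that end one is $q\,\mathbb E[N]$. Starts exceed ends by at most one, so (11) gives
$$\mathbb E[N_0]\le m\,\mathbb E[N]+H.$$
Also $T-N_0\le mN+m$. Thus $T\le2m\,\mathbb E[N]+2H$, and $T\ge4H$ yields $\mathbb E[N]\ge T/(4m)$.

The expected number of excursions that start in this period is at most $T/H$. By Markov's inequality, more than $M\ell$ of them start with probability at most $1/8$. Let $N'$ count the leaf visits up to time $T$ that lie in the first $M\ell$ excursions. Since $N\le T/m$,
$$\mathbb E[N']\ge\frac T{4m}-\frac T{8m}=\frac T{8m}.\tag{15}$$

**Step 6: the special pair is hard to find.** Condition on the clock. Fix a leaf visit $t$ counted by $N'$, and let $i$ be its block. Condition also on $j_1,\dots,j_{i-1}$, which determine trees $1,\dots,i$.

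Let $\mathbb P_j$ be the law of the learner's history up to and including $a_t$, given $j_i=j$. It does not depend on $j_{i+1},\dots,j_M$. Let $\mathbb P_0$ be the corresponding law when all leaf transitions in block $i$ are ordinary.

The two processes differ only in the coins that end excursions of block $i$ at pair $j$. At most $\ell$ excursions of block $i$ end before step $t$. The chain rule for relative entropy therefore gives
$$\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le\ell\,\mathrm{kl}(p_i,p_i+\varepsilon)\le\frac{16}3\,\ell\varepsilon^2,$$
where we used $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ for Bernoulli laws.

The events "pair $j$ is played at step $t$" are disjoint. By the inequalities of Pinsker and Jensen,
$$\frac1{LA}\sum_j\mathbb P_j(\text{pair }j\text{ is played at step }t)\le\frac1{LA}+\sqrt{\frac{8\ell\varepsilon^2}{3LA}}\le\frac14+\frac1{\sqrt{24}}<\frac12.$$
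So, given the clock, each visit counted by $N'$ is a miss with probability at least $1/2$. By (15), $\mathbb E[N_{\rm miss}]\ge T/(16m)$.

**Step 7: combining the bounds.** Substitute this into (14) and use (11). Since $q\le1/128$ and $\beta=1-q$,
$$\mathbb E[\mathrm{Regret}(T)]\ge\Lambda\varepsilon T\Big(\frac{3\beta}{64}-q\Big)\ge\frac{\Lambda\varepsilon T}{32}\ge\frac{H\varepsilon T}{64}.$$
Because $\ell\le\max\{1,16T/(HM)\}$,
$$\varepsilon\ge\frac18\min\Big\{1,\sqrt{\frac{LAHM}{16T}}\Big\}.$$
Finally, $L>S/8$ and $M\ge\min\{S,H\}/(256\log_2S)$. This proves the stated bound on average over $j_1,\dots,j_M$, and hence for at least one choice of them. ∎
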